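# A SHORT PROOF OF CONSISTENCY AND AN ERROR BOUND FOR THE TRUNCATED CAP ESTIMATOR OF ENTROPY ON A SPHERE

Claude

*Autonomous unpublished manuscript*

## Summary

Mnatsakanov, Li & Harner (2011) stated two theorems, consistency and an $L_1$-error bound, for a leave-one-out estimator of the Shannon entropy of a continuous, strictly positive density on the unit sphere. The estimator counts observations in small caps. It is infinite whenever a cap is empty, and so both theorems are false as printed. We count an empty cap as containing one observation, and prove both theorems for the resulting estimator under the original hypotheses. They follow from one finite-sample $L_2$ bound, which rests on the inequality $\ln^2u\le u+u^{-1}-2$ and two inverse moments of the binomial distribution.

*Key words:* binomial inverse moments; leave-one-out estimate; mean squared error; spherical data.

## 1. Introduction

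The fluctuations of random angles and directions, such as those describing the shape of a molecule, are often measured by the Shannon entropy of their probability density function $f$:

$$H(f)=-\int f(\boldsymbol x)\ln f(\boldsymbol x)\,d\lambda(\boldsymbol x).\tag{1}$$

Here $\lambda$ is the surface measure, normalized or not, on the unit sphere $\mathbf S^{p-1}\subset\mathbb R^p$, $p\ge2$. We observe i.i.d. vectors $\boldsymbol X_1,\dots,\boldsymbol X_n$, $n\ge2$, with distribution $P$ and density $f$.

A standard way to estimate (1) is to average $-\ln\hat f(\boldsymbol X_i)$ over the sample, where $\hat f$ is a density estimate (see Ahmad & Lin 1976; Joe 1989; Hall & Morton 1993; and the survey of Beirlant *et al.* 1997). Mnatsakanov, Li & Harner (2011), referred to below as MLH, took for $\hat f$ a leave-one-out version of the cap estimate of Ruymgaart (1989). Their consistency argument uses the limiting distribution of the logarithm of a cap count and a structural function of $f$. It refers to Mnatsakanov *et al.* (2008) for uniform integrability and for the variance. Their error bound has a separate argument, based on Ruymgaart's uniform almost sure convergence theorem. We know of no other proof of these two theorems.

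The difficulty in such problems is the singularity of the logarithm at zero. For a related kernel estimator on a compact manifold, Alonso-Ruiz & Spodarev (2015) treat it by the mean value theorem and almost sure convergence of the density estimate. For nearest neighbour plug-in estimators, Sricharan, Raich & Hero (2010) use Taylor expansions and concentration inequalities.

The aim of this note is to derive both theorems of MLH, for continuous positive $f$ and with a necessary correction at empty caps, from one observation: *if the means of $U$ and $1/U$ are both close to 1, then $\ln U$ is small in $L_2$.* For a normalized binomial count, each of the two means can be bounded in a line.

The ingredients are known. Our three-term decomposition of the error is that of MLH; Alonso-Ruiz & Spodarev (2015) also use it and credit Ahmad & Lin (1976). Inequality (6) below compares the geometric and logarithmic means (see Carlson 1972). The inverse moments (7) are classical (Chao & Strawderman 1972; see also Györfi *et al.* 2002, lemma 4.1), and (8) is a familiar device for applying them. Struski *et al.* (2023) use the means of $U$ and $1/U$ in a similar spirit to bound the gap in Jensen's inequality. Our contribution is to combine these facts, all of which are proved below.

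Section 2 contains the correction and the statements, and Section 3 a brief discussion. The proofs are in the Appendix.

## 2. Estimation on the unit sphere $\mathbf S^{p-1}$

For $0<t<1$, let $C_{\boldsymbol x}(t)=\{\boldsymbol y\in\mathbf S^{p-1}:\boldsymbol y^\top\boldsymbol x>t\}$ be the cap with pole $\boldsymbol x$. Its area $v=\lambda(C_{\boldsymbol x}(t))$ does not depend on $\boldsymbol x$. The estimator of MLH is

$$\widehat H_n^{(1)}=-\frac1n\sum_{i=1}^n\ln\frac{N_i}{(n-1)v},\qquad N_i=\#\{j\ne i:\boldsymbol X_j\in C_{\boldsymbol X_i}(t)\}.\tag{2}$$

Put

$$B_1=\inf_{\boldsymbol x}f(\boldsymbol x),\qquad B_2=\operatorname{var}\{\ln f(\boldsymbol X_1)\},\qquad \Delta(f,t)=\sup_{\boldsymbol x}\ \sup_{\boldsymbol y\in C_{\boldsymbol x}(t)}|f(\boldsymbol x)-f(\boldsymbol y)|.$$

In MLH, $B_2$ is an unspecified upper bound for this variance, so we have taken its smallest value.

The theorems of MLH cannot hold for (2) as it stands. If $B_1>0$, every cap has probability less than 1, so that

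$$\Pr(N_1=0)=\mathrm E\big[\{1-P(C_{\boldsymbol X_1}(t))\}^{n-1}\big]>0.$$

Thus $\widehat H_n^{(1)}$, which is always at least $\ln v$, equals $+\infty$ with positive probability. Its mean and its $L_1$-error are therefore infinite for every $n$ and $t$. Remark 1 of MLH mentions this degeneracy, but their theorems make no provision for it.

We alter only the infinite terms of (2). With $a\vee b=\max(a,b)$, define the truncated estimator

$$\widetilde H_n=-\frac1n\sum_{i=1}^n\ln\frac{N_i\vee1}{(n-1)v}.\tag{3}$$

It equals $\widehat H_n^{(1)}$ whenever the latter is finite. Write $\|Z\|_2=\{\mathrm E(Z^2)\}^{1/2}$.

**Lemma 1.** *If $N\sim\mathrm{Bi}(m,q)$ has mean $\mu=mq>0$, and $U=(N\vee1)/\mu$, then $\mathrm E(\ln^2U)\le4/\mu$.*

**Lemma 2.** *If $f$ is continuous and $B_1>0$, then for all $n\ge2$ and $0<t<1$,*

$$\|\widetilde H_n-H(f)\|_2\le\Big(\frac{B_2}{n}\Big)^{1/2}+\frac{\Delta(f,t)}{B_1}+\frac{2}{\{(n-1)vB_1\}^{1/2}}.\tag{4}$$

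Now take $t=t_n\uparrow1$, and denote the area of the cap by $v_n$. The conditions of MLH are as follows:

$(A_1)$: $n(1-t_n)^{(p-1)/2}\to\infty$;

$(A_2)$: $B_1>0$;

$(A_3)$: $M_n=\big[nv_n/\{K_n\ln(1/v_n)\}\big]^{1/2}\to\infty$ for some $K_n\to\infty$.

**Theorem 1.** *Let $f$ be continuous, and assume $(A_1)$ and $(A_2)$. Then $\mathrm E(\widetilde H_n)\to H(f)$ and $\operatorname{var}(\widetilde H_n)\to0$ as $n\to\infty$.*

**Theorem 2.** *Let $f$ be continuous, and assume $(A_1)$–$(A_3)$. Then, with $\theta=\min(B_1,1/2)\in(0,1)$,*

$$\mathrm E|\widetilde H_n-H(f)|\le\Big(\frac{B_2}{n}\Big)^{1/2}+\frac1\theta\,\Delta(f,t_n)+o(1/M_n)\quad\text{as }n\to\infty.\tag{5}$$

The following remarks show that our choices of truncation and of $\theta$ lose nothing. They are verified at the end of the Appendix and are not needed for the theorems.

**Remark 1.** Suppose that at an empty cap the density estimate is set to a number $c_n>0$ instead of $1/\{(n-1)v_n\}$. Both theorems remain true if $|\ln c_n|=O((nv_n)^r)$ for some fixed $r$. This includes $c_n=1$, which is the convention $\ln0=0$ in (2).

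**Remark 2.** For continuous $f$ under $(A_1)$–$(A_3)$, the event $G_n$ that $\widehat H_n^{(1)}$ is finite has probability tending to 1. Conditionally on $G_n$, the conclusions of both theorems hold for the unmodified estimator (2).

**Remark 3.** MLH assert (5) for some $\theta\in(0,1)$. Under the hypotheses of Theorem 2, it holds for every $\theta\in(0,1)$.

## 3. Discussion and conclusion

For a continuous positive density and the estimator (3), the present argument has the following advantages.

(i) One inequality gives the bias, the variance and the $L_1$-rate. It needs no limit theorem, uniform integrability argument, tail bound or covariance calculation.

(ii) The bound (4) is explicit, holds for every $n\ge2$, and controls the $L_2$-error.

(iii) The remainder $o(1/M_n)$ improves to $O((nv_n)^{-1/2})$. Condition $(A_3)$ is needed only to express the result in the form (5).

The argument ignores cancellation between the logarithms of different counts, and we do not claim that the rate in (4) is optimal. We have not considered the two moment-based estimators that MLH study by simulation.

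## APPENDIX: The Proofs of Theorems

The power series of $e^s+e^{-s}$ shows that $s^2\le e^s+e^{-s}-2$ for all real $s$; that is,

$$\ln^2u\le u+u^{-1}-2,\qquad u>0.\tag{6}$$

**Proof of Lemma 1.** The binomial probabilities $b_m(k)=\binom mkq^k(1-q)^{m-k}$ satisfy $b_m(k)/(k+1)=b_{m+1}(k+1)/\{(m+1)q\}$. Applying this identity once or twice and summing over $k$, we obtain

$$\mathrm E\frac1{N+1}\le\frac1\mu,\qquad \mathrm E\frac1{(N+1)(N+2)}\le\frac1{\mu^2}.\tag{7}$$

For every integer $k\ge0$,

$$k\vee1\le k+1,\qquad \frac1{k\vee1}\le\frac1{k+1}+\frac3{(k+1)(k+2)}.\tag{8}$$

The second inequality is clear for $k=0$, and reduces to $k+2\le3k$ for $k\ge1$. Hence $\mathrm E(U)\le1+1/\mu$ and $\mathrm E(U^{-1})\le1+3/\mu$. Now (6) gives $\mathrm E(\ln^2U)\le4/\mu$. ∎

**Proof of Lemma 2.** Let $\bar f(\boldsymbol x)=P(C_{\boldsymbol x}(t))/v$ be the average of $f$ over the cap, so that $\bar f\ge B_1$ and $|\bar f-f|\le\Delta(f,t)$. Given $\boldsymbol X_i$, the count $N_i$ is binomial with mean $\mu_i=(n-1)v\bar f(\boldsymbol X_i)\ge(n-1)vB_1$. With $g=\ln(\bar f/f)$ and $U_i=(N_i\vee1)/\mu_i$, definition (3) becomes

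$$H(f)-\widetilde H_n=\frac1n\sum_{i=1}^n\{\ln f(\boldsymbol X_i)+H(f)\}+\frac1n\sum_{i=1}^ng(\boldsymbol X_i)+\frac1n\sum_{i=1}^n\ln U_i.\tag{9}$$

The first average has centred i.i.d. terms, so its $L_2$-norm is $(B_2/n)^{1/2}$. In the second, $|g|\le\Delta(f,t)/B_1$, because the logarithm is $(1/B_1)$-Lipschitz on $[B_1,\infty)$. In the third, Lemma 1 applied conditionally on $\boldsymbol X_i$ gives $\|\ln U_i\|_2\le2\{(n-1)vB_1\}^{-1/2}$. The triangle inequality in $L_2$ yields (4). ∎

**Proof of Theorem 1.** The orthogonal projection of $C_{\boldsymbol x}(t_n)$ onto $\boldsymbol x^\perp$ is a $(p-1)$-dimensional ball of radius $(1-t_n^2)^{1/2}\ge(1-t_n)^{1/2}$. Projection does not increase area, so $(A_1)$ implies $nv_n\to\infty$. Also $B_2<\infty$ because $\ln f$ is bounded, and $\Delta(f,t_n)\to0$ by uniform continuity. By (4), the mean squared error tends to 0, and with it the bias and the variance. ∎

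**Proof of Theorem 2.** The $L_1$-error is at most the $L_2$-error, and $1/B_1\le1/\theta$. Since $v_n\to0$ and $K_n\to\infty$, the last term of (4) is of order

$$(nv_n)^{-1/2}=M_n^{-1}\{K_n\ln(1/v_n)\}^{-1/2}=o(1/M_n).\qquad∎$$

**Verification of Remark 1.** Put $a_n=(n-1)v_n$, which tends to infinity. Then

$$\Pr(N_i=0)\le e^{-B_1a_n}.\tag{10}$$

Using $c_n$ changes (3) by $-\ln(c_na_n)\,n^{-1}\sum_iI\{N_i=0\}$. The $L_2$-norm of this change is at most $|\ln(c_na_n)|\,e^{-B_1a_n/2}=O(a_n^{-1/2})$, which is the order of the last term of (4). ∎

**Verification of Remark 2.** By $(A_3)$, $\ln(1/v_n)=o(nv_n)$, and hence $\ln n=\ln(nv_n)+\ln(1/v_n)=o(nv_n)$. By (10),

$$1-\Pr(G_n)\le ne^{-B_1a_n}=O(a_n^{-1/2})=o(1/M_n).$$

The two estimators agree on $G_n$, so for $k=1,2$,

$$\mathrm E\big(|\widehat H_n^{(1)}-H(f)|^k\,\big|\,G_n\big)\le\frac{\mathrm E|\widetilde H_n-H(f)|^k}{\Pr(G_n)}=\mathrm E|\widetilde H_n-H(f)|^k+o(1/M_n).$$

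The claims now follow from Theorems 1 and 2. ∎

**Verification of Remark 3.** Put $\delta=\Delta(f,t_n)/B_1$. Since $\boldsymbol y\in C_{\boldsymbol x}(t_n)$ exactly when $\boldsymbol x\in C_{\boldsymbol y}(t_n)$, Fubini's theorem gives $\mathrm E\,e^{g(\boldsymbol X_1)}=\int\bar f\,d\lambda=1$. Moreover,

$$0\le e^g-1-g\le e^g+e^{-g}-2=\frac{(\bar f-f)^2}{f\bar f}\le\delta^2.$$

Taking expectations shows that $|\mathrm E\,g(\boldsymbol X_1)|\le\delta^2$. As $|g|\le\delta$, the second average in (9) has $L_2$-norm at most $\delta(\delta+n^{-1/2})$. For large $n$ this is at most $\Delta(f,t_n)$, which gives (5) for every $\theta\in(0,1)$. ∎

## References

AHMAD, I.A. & LIN, P.E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory* **22**, 372–375.

ALONSO-RUIZ, P. & SPODAREV, E. (2015). Estimation of entropy for Poisson marked point processes. arXiv:1511.03830.

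BEIRLANT, J., DUDEWICZ, E.J., GYÖRFI, L. & VAN DER MEULEN, E.C. (1997). Nonparametric entropy estimation: an overview. *Int. J. Math. Statist. Sci.* **6**, 17–39.

CARLSON, B.C. (1972). The logarithmic mean. *Amer. Math. Monthly* **79**, 615–618.

CHAO, M.T. & STRAWDERMAN, W.E. (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.* **67**, 429–431.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. & WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer.

HALL, P. & MORTON, S.C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.* **45**, 69–88.

JOE, H. (1989). Estimation of entropy and other functionals of a multivariate density. *Ann. Inst. Statist. Math.* **41**, 683–697.

MNATSAKANOV, R.M., LI, S. & HARNER, E.J. (2011). Estimation of multivariate Shannon entropy using moments. *Aust. N. Z. J. Stat.* **53**, 271–288.

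MNATSAKANOV, R.M., MISRA, N., LI, S. & HARNER, E.J. (2008). $k_n$-Nearest neighbor estimators of entropy. *Math. Methods Statist.* **17**, 261–277.

RUYMGAART, F.H. (1989). Strong uniform convergence of density estimators on spheres. *J. Statist. Plann. Inference* **23**, 45–52.

SRICHARAN, K., RAICH, R. & HERO, A.O. (2010). Empirical estimation of entropy functionals with confidence. arXiv:1012.4188.

STRUSKI, Ł., MAZUR, M., BATORSKI, P., SPUREK, P. & TABOR, J. (2023). Bounding evidence and estimating log-likelihood in VAE. In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*, PMLR **206**.
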